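\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Counting Discarded Surplus:\\ A Short Proof and a Correction of the UCB Pandora's Box Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding when to stop sampling a language model is a Pandora's Box problem with an unknown reward distribution. The main theorem of Kalayci, Raman and Dughmi bounds the loss of a UCB stopping rule against Weitzman's rule, on the event that its confidence bounds hold, by an explicit series. We derive this series from one identity: the expected loss from stopping late equals the expected surplus that is discarded. The inequality as printed is false, so we cannot prove it verbatim. We prove it under the same hypotheses, with the same series and the same constant, after adding the cost of one sample and a term that vanishes with the failure probability. The first addition can be traded for a shift of index in the series. Counterexamples show that neither addition can be reduced by a constant factor. The original guarantee for Exponential rewards follows unchanged.
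\end{abstract}

\section{Introduction}
Drawing several responses from a large language model and keeping the best one improves quality, but every draw must be paid for. If the reward distribution is known, it is optimal to stop once the best reward reaches a threshold called the fair-cap value \citep{weitzman}. For unknown distributions, \citet{krd}, henceforth KRD, replace this threshold by an upper confidence bound (UCB). Their main result, Theorem~5, bounds the resulting loss by a series in the confidence widths.

Their proof, the only one we know of, expands the loss into signed one-step increments. It uses three helper lemmas and an absolute summability estimate to justify Fubini's theorem. Two of its steps are invalid. It analyzes the decision to draw sample $n$ with the width at time $n$, although that decision is made at time $n-1$. It also drops the indicator of the confidence event from a signed increment, although that event depends on the whole reward sequence.

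In this paper, we count nonnegative quantities instead. In expectation, the cost of a sample equals its surplus over the fair cap. A policy keeps only one sample, so it loses exactly the surplus of the others. KRD's series is a direct bound on this discarded surplus.

\paragraph{Our Contributions.}
\begin{enumerate}
\item \textbf{A short proof.} Theorem~\ref{thm:main} is a corrected form of KRD's theorem. Its proof consists of one identity and one pathwise inequality, and it exchanges sums with expectations only for nonnegative terms. It allows atoms, infinite variance, and widths that are not monotone and do not tend to zero.
\item \textbf{Necessity of the correction.} Proposition~\ref{prop:sharp} disproves the printed inequality in two independent ways. It also shows that both added terms have the best possible coefficient.
\item \textbf{The Exponential guarantee.} Corollary~\ref{cor:exp} recovers KRD's application in a few lines, with a single logarithmic factor.
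\end{enumerate}

\subsection{Related Works}
\textbf{Optimal Stopping and Amortization.}
Costly sampling from a known distribution is classical \citep{chow,weitzman,ferguson}. Exchanging inspection costs for surplus above the fair cap is the amortization idea of \citet{kww}, which for i.i.d.\ rewards is Wald's identity \citep{wald}. Our Lemma~\ref{lem:surplus} is their accounting with the slack written out, and we claim no novelty for that idea. The surplus of the smaller of two rewards also appears as the regret of a forced inspection in the proof of Weitzman's theorem by \citet{choi}. We prove everything we use.

\textbf{Pandora's Box with Estimated Thresholds.}
\citet[Proposition~3.2]{atsidakou} bound the loss of Weitzman's rule under incorrect thresholds, and \citet[Theorem~1]{belloni} decompose its regret under optimistic ones. Both consider finitely many boxes whose thresholds are fixed before each search starts. In KRD's setting the threshold is learned from the rewards being searched, so the confidence event is correlated with the payoff. The algorithm and the series studied here are due to KRD.

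\section{Preliminaries}
\subsection{Notation}
The rewards $v,v_1,v_2,\dots$ are i.i.d.\ from a distribution $D$ with CDF $F$, and each sample costs $c>0$. We write $[z]_+=\max\{z,0\}$ and $M_n=\max_{i\le n}v_i$. Stopping at time $n$ pays $R_n=M_n-cn$. By convention $R_\infty=-\infty$ and $F^0\equiv1$. Stopping times refer to the filtration generated by $v_1,v_2,\dots$.

\subsection{Fair Caps, Surplus, and Weitzman's Policy}
\begin{definition}[Fair-cap value and Weitzman policy]
The fair-cap value $\tau\in\mathbb{R}$ solves $\EE[v-\tau]_+=c$. The Weitzman policy stops at $T_W=\inf\{n\ge1:M_n\ge\tau\}$ and earns $R_W=R_{T_W}$.
\end{definition}

\begin{definition}[Surplus]
The surplus of sample $n$ is $x_n=[v_n-\tau]_+$. The best surplus so far is $m_n=\max_{i\le n}x_i$, with $m_0=0$.
\end{definition}

Thus $\EE x_n=c$, and $p:=\PP[x_n>0]=1-F(\tau)$ is positive. We also set
\[
\theta:=\tau+c/p=\EE[v\mid v>\tau].
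\]
A random variable cannot lie strictly below its mean almost surely, so $\PP[v\ge\theta]>0$.

\section{Pandora's Box with a Learned Fair Cap}
KRD state their theorem for every member $D$ of a family and every confidence level $\delta$. The family plays no role once these are fixed. We therefore fix them and write $\tau_n^+$ and $\sigma_n$ for KRD's $\tau^+_\delta(n,v_{1:n})$ and $\sigma_{\delta,\tau}(n)$.

\subsection{Main Theoretical Result}
\begin{definition}[Confidence bound and UCB policy]\label{def:ucb}
Let $\tau_n^+$ be a measurable function of $v_1,\dots,v_n$, and let the widths $\sigma_n\ge0$ be deterministic. The bound is \emph{valid at level} $\delta\in[0,1]$ if the event
\[
E=\{\forall n\ge1:\ \tau\le\tau_n^+\le\tau+\sigma_n\}
\]
has probability at least $1-\delta$. The UCB policy stops at $T_U=\inf\{n\ge1:M_n\ge\tau_n^+\}$ and earns $R_U=R_{T_U}$. Its \emph{gap} is $G=\EE[(R_W-R_U)\one_E]$.
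\end{definition}

Define
\begin{align*}
\Phi&=\sum_{n=1}^\infty\sigma_n\,(1-F(\tau))\big(F^{n-1}(\tau+\sigma_n)-F^{n-1}(\tau)\big),\\
\Phi'&=\sum_{n=1}^\infty\sigma_n\,(1-F(\tau))\big(F^{n}(\tau+\sigma_n)-F^{n}(\tau)\big),\\
\rho(\delta)&=\int_\tau^\infty\min\big\{\delta,\ \PP[v>t\mid v\ge\theta]\big\}\,dt.
\end{align*}
KRD's theorem asserts that $G\le\Phi$. The series $\Phi'$ is the same series with each width attached to the next sample, which is the one it causes the policy to draw.

\begin{theorem}[Corrected bound on additive sub-optimality]\label{thm:main}
For every confidence bound that is valid at level $\delta$,
\[
\EE\big[(R_W-R_U)\one_E\big]\ \le\ \min\{\Phi+c,\ \Phi'\}+\rho(\delta).
\]
\end{theorem}

The term $\rho(\delta)$ does not depend on the confidence bound or its widths. It is at most $\rho(1)=\EE[v-\tau\mid v\ge\theta]<\infty$, and it tends to $\rho(0)=0$ as $\delta\to0$ by dominated convergence. If rewards are at most $B$, as the utilities in KRD's language model application are, then $\rho(\delta)\le\delta(B-\tau)$.

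The series has a simple meaning. Comparing sample $n$ with the incumbent discards the surplus $\min\{x_n,m_{n-1}\}$. This is zero unless the new sample exceeds $\tau$, which gives the factor $1-F(\tau)$. The incumbent must also exceed $\tau$, but by less than the width, or the policy would have stopped. This gives the difference of powers of $F$. The amount discarded is then at most the width. The full proof is in Appendix~\ref{app:main}.

\subsection{Both Corrections Are Necessary}
\begin{proposition}[Counterexamples and sharpness]\label{prop:sharp}
Fix $K\ge1$ and $0\le\kappa<1$. Each of the inequalities
\[
\text{\rm(a)}\quad G\le K\big(\Phi+\rho(\delta)\big)+\kappa c,
\qquad\qquad
\text{\rm(b)}\quad G\le K(\Phi+\Phi'+c)+\kappa\rho(\delta)
\]
fails on some instance that satisfies the hypotheses of KRD's theorem. In these instances $D$ is bounded and has a density, and the widths are non-increasing with limit zero. In particular, $G\le\Phi$ is false in general.
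\end{proposition}

The two instances, given in Appendix~\ref{app:sharp}, match the two invalid steps in KRD's Appendix~E.1. In the first, a large $\sigma_1$ forces a wasted second sample, while $\Phi$ does not depend on $\sigma_1$ at all. In the second, the confidence bound fails exactly when the extra samples find a large reward, so restricting to $E$ keeps the costs and removes the gains. This is why KRD's Lemma~14, which is proved without the factor $\one_E$, cannot be applied with it.

\subsection{Example: Exponential Rewards}
For Exponential rewards of rate $\lambda\le1/(ec)$ and $\delta\in(0,1)$, KRD use the widths
\begin{equation}\label{eq:widths}
\sigma_n=16\,\tau\,r_\delta(n),\qquad
r_\delta(n)=\min\bigg\{\frac12,\ \sqrt{\frac6n\log\frac{2n(n+1)}{\delta}}\bigg\}.
\end{equation}
Their Corollary~7 bounds $\Phi$ and $G$ by $1/\lambda$, up to polylogarithmic factors in $1/\delta$. This conclusion survives the correction.

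\begin{corollary}[Gap for Exponential rewards]\label{cor:exp}
Let $D$ be Exponential with rate $\lambda\le1/(ec)$. For the widths \eqref{eq:widths} and any thresholds $\tau_n^+$, both $\Phi$ and $G$ are at most $K_0\log(e/\delta)/\lambda$, where $K_0$ is an absolute constant.
\end{corollary}

The proof, in Appendix~\ref{app:exp}, assumes nothing about $\PP[E]$. This matters because KRD's thresholds do not have the coverage claimed in their Theorem~6 when $\delta$ is small. Their first threshold is $\tau_1^+=\frac32v_1\log\frac{3v_1}{2c}$. It lies below $\tau=\frac1\lambda\log\frac1{\lambda c}$ whenever $v_1<\frac{2}{3\lambda}$, which has probability $1-e^{-2/3}>0.48$.

\section{Discussion}
Two questions remain. \textbf{(1) Particular confidence bounds:} Our counterexamples refute the general statement $G\le\Phi$. They leave open whether it holds for specific statistical constructions. \textbf{(2) The failure event:} Like the original statement, Theorem~\ref{thm:main} measures the loss only on $E$. Bounding the unrestricted loss requires further assumptions, since Definition~\ref{def:ucb} allows the policy to run forever outside $E$.

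\appendix
\section{Proofs of the Theoretical Results}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Loss equals discarded surplus]\label{lem:surplus}
If $T\ge T_W$ is a stopping time with $\EE T<\infty$, then $R_W$ and $R_T$ are integrable and
\[
\EE[R_W-R_T]=\EE\sum_{n\le T}\min\{x_n,m_{n-1}\}.
\]
\end{lemma}

\begin{proof}
Summing $m_n-m_{n-1}=x_n-\min\{x_n,m_{n-1}\}$ and using $M_T=\tau+m_T$ gives
\[
R_T=\tau+\sum_{n\le T}(x_n-c)-\sum_{n\le T}\min\{x_n,m_{n-1}\}.
\]
Since $x_n\ge0$ is independent of $\{T\ge n\}$, we have $\EE\sum_{n\le T}x_n=c\,\EE T<\infty$. So the first sum has mean zero and the second is integrable. For $T=T_W$ the second sum vanishes, so $\EE R_W=\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C\le\infty$ be the stopping time of the UCB policy when each $\tau_n^+$ is clipped to $[\tau,\tau+\sigma_n]$. Then $C\ge T_W$, we have $C=T_U$ on $E$, and $m_n\le\sigma_n$ for $1\le n<C$. Let $H\ge T_W$ be the first $n$ with $v_n\ge\theta$. It is geometric, and $M_H=v_H$ has the law of $v$ given $v\ge\theta$. With $T=\min\{C,H\}$,
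\begin{equation}\label{eq:path}
(R_W-R_U)\one_E\ \le\ (R_W-R_T)+c\,(C-T)+x_H\one_{E^c}.
\end{equation}
Indeed, on $E$ we have $R_U=R_C\ge R_T-c(C-T)$, and off $E$ we use $R_T-R_W\le M_H-\tau=x_H$.

Put $\ell_n=\min\{c,\,p\,m_{n-1}\}$. The discarded surplus $\min\{x_n,m_{n-1}\}$ is at most $x_n$ and at most $m_{n-1}\one\{x_n>0\}$, so its mean given $v_1,\dots,v_{n-1}$ is at most $\ell_n$. By Lemma~\ref{lem:surplus}, the first term on the right of \eqref{eq:path} has mean at most $\EE\sum_{n\le T}\ell_n$. The second term equals $\sum_{T<n\le C}\ell_n$, because $m_{n-1}\ge c/p$ for $n>H$. The third has mean $\int_\tau^\infty\PP[E^c,\,v_H>t]\,dt\le\rho(\delta)$. Hence\footnote{If the bound in the theorem is infinite, there is nothing to prove. Otherwise these estimates show that the right side of \eqref{eq:path} is integrable, so $G$ is well defined.}
\[
G\le\EE\sum_{n\le C}\ell_n+\rho(\delta).
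\]
Finally, for every $s\ge0$,
\[
\EE\big[\ell_n\one\{m_{n-1}\le s\}\big]\le s\,p\,\PP[0<m_{n-1}\le s]=s\,p\,\big(F^{n-1}(\tau+s)-F^{n-1}(\tau)\big).
\]
For $n<C$ we have $m_{n-1}\le m_n\le\sigma_n$, and the term $n=C$, if present, is at most $c$. Taking $s=\sigma_n$ gives $\EE\sum_{n\le C}\ell_n\le\Phi+c$. Alternatively, $\ell_1=0$ and $m_{n-1}\le\sigma_{n-1}$ for $2\le n\le C$. Taking $s=\sigma_{n-1}$ gives $\EE\sum_{n\le C}\ell_n\le\Phi'$.
\end{proof}

\begin{remark}[Conditional losses need no added term]
For $n>T_W$, let $d_n=\EE[R_{n-1}-R_n\mid v_1,\dots,v_{n-1}]$ be the conditional one-step loss, which is what KRD's lemmas estimate. Here $R_{n-1}-R_n=c-x_n+\min\{x_n,m_{n-1}\}$, so $0\le d_n\le\ell_n$. The proof above therefore also gives $\EE\big[\one_E\sum_{T_W<n\le T_U}d_n\big]\le\Phi'$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
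In both instances $v=\xi+\eps u$, where $\xi\sim\mathrm{Bernoulli}(q)$ and $u\sim\mathrm{Uniform}(0,1)$ are independent. The family of distributions is $\{D\}$.

\textbf{(a)} Take $0<q<1$, $0<\eps<1/6$ and $c=q(1+\eps)/2$, so that $\tau=1/2$. Let
\[
\sigma_n=\frac{2}{3\sqrt n},\qquad \tau_n^+=\tau+\sigma_n.
\]
The event $E$ always holds, so this bound is valid at every level. For $n\ge2$ the threshold $\tau_n^+$ lies in $[1/2,1]$, where $D$ has no mass. The first term of $\Phi$ is always zero, and so $\Phi=0$. However, $\tau_1^+=7/6$ exceeds every reward, so $T_U=\max\{T_W,2\}$. By Lemma~\ref{lem:surplus},
\[
G=\EE\min\{x_1,x_2\}\ge\frac{q^2}{2}=\frac{q}{1+\eps}\,c.
\]
Choose $q$ and $\eps$ with $q/(1+\eps)>\kappa$. Since $\rho(\delta)\le\delta$, inequality (a) fails for all small $\delta>0$.

\textbf{(b)} Fix $0<\delta<1-\kappa$ and an integer $N\ge2$. Define $q$ by $(1-q)^N=1-\delta$. Take $\eps=q^2$ and $c=\EE v=q+\eps/2$, so that $\tau=0$ and $T_W=1$. Let
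\[
\sigma_n=\eps\min\{1,N/n\},\qquad
\tau_n^+=\begin{cases}\eps,&n<N,\\ \one\{M_N\ge1\},&n\ge N.\end{cases}
\]
Then $E=\{M_N<1\}$ has probability $1-\delta$. (KRD ask for a valid bound at every level. At the other levels, use $\tau_n^+\equiv\tau$.) On $E$ the first $N$ rewards lie in $(0,\eps)$, so $T_U=N$ and
\[
G\ge(1-\delta)\big((N-1)q-\eps\big).
\]
Since $F(\tau+\sigma_n)\le1-q$, both $\Phi$ and $\Phi'$ are at most $\eps\sum_{n\ge0}(1-q)^n=q$. Also $\rho(\delta)\le\delta(1+\eps)$. As $N\to\infty$, we have $q,\eps,c\to0$ and $Nq\to\log\frac1{1-\delta}\ge\delta$. Thus $\liminf G\ge(1-\delta)\delta>\kappa\delta$, while the right side of (b) has limit superior at most $\kappa\delta$. So (b) fails for large $N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exp}}\label{app:exp}
\begin{proof}
Put $a=\lambda\tau$. The fair-cap equation gives $p=e^{-a}=\lambda c$, so $a\ge1$ and $\theta=\tau+1/\lambda$. By memorylessness, $\rho(1)=2/\lambda$. Every confidence bound is valid at level $1$, so Theorem~\ref{thm:main} gives
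\[
G\le\Phi+c+\rho(1)\le\Phi+3/\lambda.
\]
To bound $\Phi$, let $A=1536a^2$ and $N=2A\log(64A^2/\delta)$. We always have $\lambda\sigma_n\le8a$. For $n>N$, the inequality $\log n\le\log(4A)+n/(4A)$ gives
\[
(\lambda\sigma_n)^2\le\frac An\log\frac{4n^2}{\delta}\le\frac{N}{2n}+\frac12\le1,
\]
and hence $F(\tau+\sigma_n)\le1-p/e$. Splitting the series at $N$,
\[
\lambda\Phi\le8aNe^{-a}+\sum_{n\ge1}p\,(1-p/e)^{n-1}=8aNe^{-a}+e.
\]
Since $a^3e^{-a}\log(ea)$ is bounded on $[1,\infty)$, the right side is at most an absolute constant times $\log(e/\delta)$.
\end{proof}

\end{document}
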